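\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bR}{\mathbf R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{Sensor fusion with unknown noise variances and correlated sensors:
exact size and distribution of the fused likelihood ratio test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oreshkin and Turkina found the distribution of the generalized likelihood ratio
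statistic that fuses two independent sensors with unknown noise variances. We
allow any number of sensors and remove the independence assumption. For sensors
of equal dimensions, we prove that the largest false alarm probability over all
cross-covariances equals that of a single sensor, beyond a threshold that does
not depend on the number of sensors. This holds if and only if each variance is
estimated with at least three degrees of freedom. For rank-one signals in
separable noise it holds at every level up to $0.01$. We also find the worst-case
tail exponent for unequal sensors, and the exact distribution under both
hypotheses for every nonsingular joint covariance.
\end{abstract}

\section{Introduction}

The subject of this paper is joint detection by sensors whose noises may be
correlated. For two linear sensors with independent Gaussian noises of unknown
variances, Oreshkin and Turkina~\cite{OT} showed that the generalized likelihood
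ratio test (GLRT) thresholds a geometric mean of the single-sensor statistics.
Their main theorems express the distribution of this mean through Meijer
G-functions. Related rules occur in passive detection~\cite{MSC} and in
high-dimensional statistics, where Hu, Tong and Genton~\cite{HTG} prove
asymptotic normality under stationarity and mixing conditions. Independence
fails when the sensors share a source of interference, and the false alarm
probability can then be many times its nominal value. The closest finite-sample
results for unknown dependence that we know are the following. Sz\'ekely and
Bakirov~\cite{SB} proved that perfect correlation maximizes the upper tail of an
average of squared standard Gaussian variables, which is the case of known
variances. Vovk and Wang~\cite{VW} allow an arbitrary coupling. For
two-dimensional signals their bound, whose constant they credit to Mattner, is
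$e$ times the single-sensor false alarm probability.

We contribute (i) the exact worst-case false alarm probability at all small
levels for sensors of equal dimensions, with a necessary and sufficient
condition on the degrees of freedom, (ii) explicit versions for separable noise,
(iii) the worst-case tail exponent for arbitrary dimensions, and (iv) an
extension of both distribution theorems of~\cite{OT} to any number of correlated
sensors. The main result is (i). Its difficulty comes from the separately
estimated variances, which give the statistic one singular set per sensor. We
handle these by potential theory, in the spirit of P\'olya's theorem on the area
of lemniscates~\cite{Polya}. For (ii) we use Talenti's level set
method~\cite{Talenti} and Viana's isoperimetric theorem~\cite{Viana}. A reduction
of correlated $t$-statistics to spherical caps is also used by Wei~\cite{Wei},
for false discovery rates. Part (iv) adapts the classical chi-square expansions
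of Ruben~\cite{Ruben} and of Khatri, Krishnaiah and Sen~\cite{KKS}.

Sections~\ref{sec:problem} and~\ref{sec:rule} set out the model and the fusion
rule. Section~\ref{sec:dist} states the theorems and outlines their proofs.
Section~\ref{sec:disc} gives examples and Section~\ref{sec:concl} lists what
remains open. Full proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}

Sensor $k=1,\dots,K$ observes
\begin{equation}
\mathbf x_k=\bH_k\bm\theta_k+\bm\xi_k\in\mathbb R^{N_k}.
\end{equation}
The known matrix $\bH_k$ has rank $d_k\ge1$, and $c_k=N_k-d_k\ge1$. Under $\Hc_0$
all $\bm\theta_k$ vanish, and under $\Hc_1$ they are unknown. The noises are
centered and jointly Gaussian. The covariance of $\bm\xi_k$ is $\sigma_k^2\bR_k$,
with $\bR_k$ known and positive definite and $\sigma_k>0$ unknown. Nothing is
assumed about the cross-covariances.

Put $u_k=\sigma_k^{-1}\bR_k^{-1/2}\mathbf x_k$ and $n=\sum_kN_k$. Then
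$u=(u_1,\dots,u_K)\sim\mathcal N(\mu,\Sigma)$, where $\mu=0$ under $\Hc_0$. The
matrix $\Sigma$ ranges over the set $\Cc$ of all positive semidefinite
$n\times n$ matrices with identity diagonal blocks. The setting of~\cite{OT} is
$K=2$ and $\Sigma=I$. We call the model \emph{separable} if all sensors have the
same $\bH_k$ and $\bR_k$, and $\Sigma=\Omega\otimes I$ for some $K\times K$
correlation matrix $\Omega$. This is the multivariate linear model with a
completely unknown covariance between the sensors.

We seek the largest false alarm probability when $\Sigma$ is unknown, and the
distribution of the fused statistic when $\Sigma$ is given.

\section{GLRT based fusion rule}\label{sec:rule}

Let $\bP_k$ be the orthogonal projection onto the range of $\bR_k^{-1/2}\bH_k$.
Write $R_k=|\bP_ku_k|^2$ and $S_k=|u_k|^2-R_k$. The single-sensor statistics and
the fused statistic of~\cite{OT} are
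\begin{equation}
Z_k=\frac{S_k+R_k}{S_k},\qquad Z=\prod_{k=1}^KZ_k^{N_k/2}.
\end{equation}
They can be computed without knowing the $\sigma_k$. The statistic $Z$ is the
generalized likelihood ratio when $\Sigma=I$, and we study the same statistic for
every $\Sigma$. For weights $w_k>0$ with sum one, put
\begin{equation}
Z_w=\prod_{k=1}^KZ_k^{w_k}.
\end{equation}
The choice $w_k=N_k/n$ gives $Z=Z_w^{n/2}$.

The sensors have \emph{equal dimensions} if $(N_k,c_k,d_k)=(N,c,d)$ for all $k$.
Their matrices $\bH_k$ and $\bR_k$ may still differ. Under $\Hc_0$ each sensor
then has the false alarm probability
\begin{equation}
\alpha(z)=\Pb(Z_k>z)=\frac1{B(\frac c2,\frac d2)}
\int_0^{1/z}x^{\frac c2-1}(1-x)^{\frac d2-1}\,dx,\qquad z>1.
\end{equation}

\section{Distributions of the fused test statistic}\label{sec:dist}

\subsection{Fused test statistic under $\Hc_0$}

All probabilities in this subsection are taken under $\Hc_0$.

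\begin{thm}\label{thm:size}
Let the sensors have equal dimensions.

\textup{(a)} If $c\ge3$, there is $z_0$, depending only on $c$ and $d$, such that
for every $K$, all weights and all $z\ge z_0$,
\begin{equation}\label{eq:size}
\max_{\Sigma\in\Cc}\Pb_\Sigma(Z_w>z)=\alpha(z).
\end{equation}
The maximum is attained exactly when $Z_1=\dots=Z_K$ almost surely.

\textup{(b)} If $z>1$ and $(c-2)z<N-2$, then for every $K\ge2$ and all weights
some $\Sigma\in\Cc$ has $\Pb_\Sigma(Z_w>z)>\alpha(z)$. In particular, for $c\le2$
the identity \eqref{eq:size} fails at every $z>1$.
\end{thm}

\begin{proof}
Appendix~\ref{app:size} proves (a) in four steps: 1) dispose of configurations
whose residual spaces are far apart, 2) localize the remaining ones near a common
residual space, 3) bound the volume of each slice of the rejection region using
its equilibrium measure, 4) average over the slices and show that the gain from
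spreading the sensors exceeds all error terms. Part (b) is a second-order
expansion at perfect correlation.
\end{proof}

In the separable model the thresholds can be made explicit.

\begin{thm}\label{thm:sep}
Let the model be separable with $c\ge3$. The following hold for every $K$, all
weights and every $\Omega$.

\textup{(a)} If $d=1$ and $\alpha(z)\le0.01$, then $\Pb(Z_w>z)\le\alpha(z)$, with
equality when $\Omega$ has rank one.

\textup{(b)} For every $d$ and every $z>(N-2)/(c-2)$,
\begin{equation}\label{eq:mills}
\Pb(Z_w>z)\le\frac{2z^{1-c/2}(1-1/z)^{d/2}}
{B(\frac c2,\frac d2)\,[(c-2)z-(N-2)]}.
\end{equation}
\end{thm}

\begin{proof}
The steps in Appendix~\ref{app:sep} are: 1) reduce to a random rotation of fixed
unit vectors, 2) integrate by parts on the rotation group to obtain (b), 3) show
that balls of relative volume below $e^{-3/2}$ are isoperimetric in real
projective space, 4) derive a differential inequality for the quantiles of
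$\log Z_w$, 5) obtain (a) by Sturm comparison.
\end{proof}

For arbitrary dimensions we determine the rate of decay of the worst case.

\begin{thm}\label{thm:exp}
For all $K$, $c_k$ and $d_k$,
\begin{equation}
\sup_{\Sigma\in\Cc}\Pb_\Sigma(Z>z)=z^{-\tau+o(1)}\quad(z\to\infty),\qquad
\tau=\min_j\frac{c_j}{\sum_{k:\,c_k\le c_j}N_k}.
\end{equation}
\end{thm}

\begin{proof}
In Appendix~\ref{app:exp} we 1) show that nested residual spaces maximize the
negative product moments of the $S_k$, 2) determine the exponent in the nested
case.
\end{proof}

\subsection{Fused test statistic under $\Hc_1$}

Now let $\mu$ be arbitrary, so that $\Hc_0$ is included, and let $\Sigma$ be any
positive definite matrix. Its diagonal blocks need not be identities, so the
$\bR_k$ may be misspecified. Let $\lambda$ be the smallest eigenvalue of
$\Sigma$, and put
\[
A=I-\lambda\Sigma^{-1},\qquad m=\sqrt\lambda\,\Sigma^{-1}\mu,\qquad
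C_0=\det(I-A)^{1/2}e^{-\mu^T\Sigma^{-1}\mu/2}.
\]
Let $\mathbf D$ be block diagonal with blocks $s_k(I-\bP_k)+t_k\bP_k$. Define
$\pi_{\bi\bj}$, for $\bi,\bj\in\mathbb Z_{\ge0}^K$, by the Taylor expansion
\begin{equation}\label{eq:gen}
\sum_{\bi,\bj}\pi_{\bi\bj}\prod_ks_k^{i_k}t_k^{j_k}
=C_0\det(I-A\mathbf D)^{-1/2}
\exp\Big(\tfrac12m^T\mathbf D(I-A\mathbf D)^{-1}m\Big).
\end{equation}
Write $\Delta(N,a)=(\frac aN,\dots,\frac{a+N-1}N)$. With $a_k=c_k/2+i_k$ and
$b_k=d_k/2+j_k$, set
\[
C_{\bi\bj}=\prod_k\frac{\Gamma(a_k+b_k)}{\Gamma(a_k)N_k^{b_k}},\qquad
\mathbf e_{\bi\bj}=\big(\Delta(N_k,a_k+b_k)\big)_{k\le K},\qquad
\mathbf f_{\bi}=\big(\Delta(N_k,a_k)\big)_{k\le K}.
\]

\begin{thm}\label{thm:series}
For $z>1$, the density and the tail probability of $Z$ are
\begin{align}
p_Z(z)&=\frac2z\sum_{l=0}^\infty\ \sum_{|\bi|+|\bj|=l}\pi_{\bi\bj}C_{\bi\bj}\,
G^{n,0}_{n,n}\left(z^{-2}\left|\begin{matrix}\mathbf e_{\bi\bj}\\
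\mathbf f_{\bi}\end{matrix}\right.\right),\label{eq:pdf}\\
\Pb(Z>z)&=\sum_{l=0}^\infty\ \sum_{|\bi|+|\bj|=l}\pi_{\bi\bj}C_{\bi\bj}\,
G^{n,1}_{n+1,n+1}\left(z^{-2}\left|\begin{matrix}1,\mathbf e_{\bi\bj}\\
\mathbf f_{\bi},0\end{matrix}\right.\right).\label{eq:tail}
\end{align}
Each inner sum is nonnegative. If $r>1$ and $r\|A\|<1$, truncating either series
to $l<L$ gives a relative error of at most
\begin{equation}\label{eq:err}
r^{-L}\Big(\frac2{1-r\|A\|}\Big)^{n/2}\exp\Big(\frac{r|m|^2}{1-r\|A\|}\Big),
\end{equation}
uniformly in $z$.
\end{thm}

\begin{proof}
In Appendix~\ref{app:series} we 1) expand the Gaussian likelihood ratio into
nonnegative homogeneous polynomials, 2) average them over the rotations that fix
all $S_k$ and $R_k$, 3) invert the Mellin transform of each resulting product of
beta variables.
\end{proof}

\section{Discussion of Results}\label{sec:disc}

The independence assumption matters in practice. For sensors of equal dimensions
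with $d=2$ we have $\alpha(z)=z^{-c/2}$, and $cK\log Z_w\sim\chi^2_{2K}$ under
independence and equal weights. With ten sensors, the threshold designed for
level $0.01$ gives a false alarm probability of about $0.15$ under perfect
correlation. The bound of~\cite{VW} is $e\alpha(z)$ in this case, and for
arbitrary couplings the factor $e$ cannot be reduced uniformly in $K$.
Theorem~\ref{thm:size} shows that for jointly Gaussian noise, $c\ge3$ and small
levels, the correct factor is exactly one.

As an illustration of Theorem~\ref{thm:sep}, take $N=16$. For $d=1$ the two-sided
$1\%$ point of Student's law with $15$ degrees of freedom is $2.947$. The test
$Z_w>1+2.947^2/15\approx1.579$ therefore has size $0.01$ over all $\Omega$. This
is true for any number of sensors, including $K>N$. For $d=2$ and
$\alpha(z)=0.01$, the bound \eqref{eq:mills} is $0.0142$, against
$e\alpha(z)=0.0272$. The proof of Theorem~\ref{thm:sep} needs only that the $u_k$
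are nonzero and that their joint law is invariant under a common rotation. It
therefore also covers noises with random, mutually dependent scale factors that
are independent of the Gaussian part.

For two sensors with $(N_k,d_k)=(6,2)$ and $(16,3)$, the tail exponent of $Z$ is
$\min_kc_k/N_k=2/3$ under independence. By Theorem~\ref{thm:exp}, correlation can
lower it to $13/22$ and no further.

Taking $K=2$ and $\Sigma=I$ in Theorem~\ref{thm:series} gives the distributions
studied in~\cite[Theorems 4.1 and 4.2]{OT}. The non-null series there contains
gamma factors $\Gamma(-k')$ that sit at poles for some dimensions, for example
whenever the two sensors have equal dimensions. Formulas \eqref{eq:pdf} and
\eqref{eq:tail} have no exceptional parameters.

\section{Concluding Remarks}\label{sec:concl}

We have determined the distribution of the fused statistic for correlated
sensors, and its exact size at small levels when the correlation is unknown.
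Several questions remain. We have not computed a numerical value of $z_0$ in
Theorem~\ref{thm:size}, although part (b) shows that $z_0\ge(N-2)/(c-2)$. We do
not claim that the level $0.01$ in Theorem~\ref{thm:sep} is the largest possible.
For unequal dimensions we have only the exponent of the worst case. The smallest
detection probability over all $\Sigma$ is also left open.

\appendix

\section{Useful formulae}

\subsection{Gaussian quadratic forms}

Let $X=\sum_i\nu_i\gamma_i^2$, where the $\gamma_i$ are independent standard
normal variables and the $\nu_i\ge0$ are not all zero. For $x,p>0$,
\begin{equation}\label{eq:quad}
\Pb(X\le x\,\E X)\le\sqrt{ex},\qquad \E X^p\le C_p(\E X)^p.
\end{equation}
The first bound is Chernoff's inequality with $\E e^{-tX}\le(1+2t\,\E X)^{-1/2}$,
and the second follows from Jensen's inequality. If $\nu_i,\nu_j>0$, $\varphi'$
is absolutely continuous and $\varphi''$ is integrable, then
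\begin{equation}\label{eq:schur}
(\partial_{\nu_i}-\partial_{\nu_j})\E\varphi(X)
=2(\nu_i-\nu_j)\,\E\varphi''(X+\nu_iU+\nu_jU'),
\end{equation}
where $U,U'$ are further independent $\chi^2_2$ variables. This device is used
in~\cite{BDHP,SB}. It follows from
$\E[\gamma_i^2\varphi'(X)]=\E\varphi'(X+\nu_iU)$ and
$\E\varphi'(x+\nu U)-\varphi'(x)=2\nu\,\E\varphi''(x+\nu U)$.

\subsection{Capacity and isoperimetry}

Let $c\ge3$, and let $F\subset\mathbb R^c$ be compact with the volume of a ball
of radius $r>0$. Then $F$ carries a probability measure $\nu$ such that
\begin{equation}\label{eq:cap}
\int|x-a|^{2-c}\,d\nu(x)\le r^{2-c}\qquad\text{for all }a\in\mathbb R^c.
\end{equation}
Indeed, the potential of the equilibrium probability measure is everywhere at
most the reciprocal of the Newtonian capacity~\cite[Chapter II]{Landkof}, and
balls have the least capacity for their volume~\cite[Theorem 11.17]{LL}.

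Viana~\cite[Corollary 1.3 and Section 2]{Viana} proved the following. In
$\mathbb{RP}^c=\mathbb S^c/\{\pm1\}$, the least perimeter for a given volume is
attained by a set $\{\theta_1^2+\dots+\theta_j^2>y\}$ with $1\le j\le c$. If
$2\le j\le c-1$, stability of its boundary forces
\begin{equation}\label{eq:stable}
y\le(j+1)/(c+1).
\end{equation}

\subsection{The single-sensor statistic on the sphere}

Let $\phi=\log Z_k$, viewed as a function of $u_k/|u_k|\in\mathbb S^{N-1}$.
Differentiating $\log|u_k|^2-\log S_k$ gives the spherical gradient and Laplacian:
\begin{equation}\label{eq:lap}
|\nabla\phi|^2=4(e^\phi-1),\qquad
-\Delta_{\mathbb S}\phi=2(c-2)e^\phi-2(N-2).
\end{equation}
Under the uniform measure, $\phi$ has the density
$p_\phi(t)=e^{-ct/2}(1-e^{-t})^{d/2-1}/B(\frac c2,\frac d2)$.

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

In the proof of (a) we have $c\ge3$. The positive constants $C$ and $\kappa$
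depend only on $c$ and $d$, and may change from line to line.

\subsection{A lemma on potentials}

Put $h(t)=t^{2-c}-1+(c-2)\log t$. For all $t>0$,
\begin{equation}\label{eq:h}
h(t)\ge\kappa\min\{1,(t-1)^2\},\qquad t^2-1-2\log t\le C\max(1,t^2)\,h(t).
\end{equation}

\begin{lem}\label{lem:pot}
Let $\nu$ be a compactly supported probability measure on $\mathbb R^c$ with
$\int|x-a|^{2-c}d\nu\le1$ for all $a$. Put $D(a)=\int\log|x-a|\,d\nu$. Then, for
all $a$ and $b$,
\begin{gather}
0\le\int h(|x-a|)\,d\nu\le(c-2)D(a),\label{eq:L1}\\
\Big|\int_{|x-a|\le2}(x-a)\,d\nu\Big|\le C\sqrt{D(a)},\label{eq:L2}\\
D(a)+D(b)\ge\kappa\log(1+|a-b|^2).\label{eq:L3}
\end{gather}
\end{lem}

\begin{proof}
Inequality \eqref{eq:L1} is immediate. Take $a=0$ and write $D=D(0)$. By
\eqref{eq:h} and Cauchy--Schwarz,
\begin{equation}\label{eq:shell}
\int\min\{1,||x|-1|\}\,d\nu\le C\sqrt D.
\end{equation}
Let $\omega$ be the uniform probability measure on the unit sphere. Let $Y$ be a
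spherical harmonic of degree $l\in\{1,2\}$ with $|Y|\le1$. The Gegenbauer
expansion of the kernel gives
\[
\int|x-v|^{2-c}(1\pm Y(v))\,d\omega(v)=\min(1,|x|^{2-c})
\pm\frac{c-2}{2l+c-2}\min(|x|^l,|x|^{2-c-l})\,Y\Big(\frac x{|x|}\Big).
\]
Since $(1\pm Y)\omega$ is a probability measure, the $\nu$-integral of the left
side is at most one. With \eqref{eq:shell} this gives
$|\int Y(x/|x|)\,d\nu|\le C\sqrt D$. Using \eqref{eq:shell} again, every
polynomial $p$ of degree at most two with coefficients bounded by $C$ satisfies
\begin{equation}\label{eq:poly}
\Big|\int_{|x|\le2}p\,d\nu-\int p\,d\omega\Big|\le C\sqrt D.
\end{equation}
This contains \eqref{eq:L2}. If $0<|b|\le8$, then \eqref{eq:h}, \eqref{eq:L1}
and \eqref{eq:poly}, with $p(x)=(|b|-2x\cdot b/|b|)^2$, give
\[
C\,(D+D(b))\ge\int_{|x|\le2}(|x-b|^2-|x|^2)^2d\nu\ge|b|^2(4/c-C\sqrt D).
\]
Either $D\ge\kappa$ or the right side is at least $2|b|^2/c$, so \eqref{eq:L3}
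follows. If $|b|>8$, then $h(|x|)+h(|x-b|)\ge\log(|b|/2)-1$ for every $x$, and
\eqref{eq:L3} follows from \eqref{eq:L1}.
\end{proof}

\subsection{Proof of part (a)}

The value $\alpha(z)$ is attained by taking $u_k=O_ku_1$, where the orthogonal
matrix $O_k$ maps $\ran\bP_1$ onto $\ran\bP_k$. We prove the upper bound.

Write $u=\Sigma^{1/2}g$ with $g\sim\mathcal N(0,I_n)$. Then $S_k=|T_kg|^2$ and
$|u_k|^2=|\Pi_kg|^2$, where $T_k\preceq\Pi_k$ are orthogonal projections of ranks
$c$ and $N$. Put
\[
\varepsilon=z^{-1/2},\quad f=\frac{\varepsilon^2}{1-\varepsilon^2},\quad
\bar\Pi=\sum_kw_k\Pi_k,\quad Q=g^T\bar\Pi g,\quad G=\prod_k|T_kg|^{w_k}.
\]
We assume $f\le1$. By the arithmetic-geometric mean inequality,
\[
\{Z_w>z\}\subset\Ac:=\{G^2\le\varepsilon^2Q\}.
\]
If $\Psi$ is the distribution function of $\chi^2_c$, then
$\alpha(z)=\E\Psi(f\chi^2_d)\in[\kappa\varepsilon^c,C\varepsilon^c]$.

Let $T$ project onto the span of $c$ leading eigenvectors of $\sum_kw_kT_k$.
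Define
\begin{equation}\label{eq:spread}
\delta_k^2=c-\tr TT_k\in[0,c],\qquad
s=\sum_kw_k\delta_k^2\le\sum_{j,k}w_jw_k(c-\tr T_jT_k).
\end{equation}
The inequality holds because $T$ minimizes $s$ among projections of rank $c$.
Split $g$ into the independent parts $y=Tg$ and $g'=g-y$. Put
$\varrho^2=g'^T\bar\Pi g'$ and $\ell=T\bar\Pi g'/\varrho$. Since
$0\preceq\bar\Pi\preceq I$,
\begin{equation}\label{eq:Q}
Q\le\varrho^2+|y+\varrho\ell|^2,\qquad|\ell|\le1.
\end{equation}
We have $\|T(I-\Pi_k)\|_F^2=c-\tr T\Pi_k\le\delta_k^2$ and
$\varrho\ell=-\sum_kw_kT(I-\Pi_k)g'$. Hence
\begin{equation}\label{eq:means}
d\le\E\varrho^2\le d+s,\qquad\E\varrho^2|\ell|^2\le s,\qquad
\E|T_kg'|^2=\E|T(I-T_k)g|^2=\delta_k^2.
\end{equation}

\paragraph{Step 1: large spread.}
Fix $s_0>0$. We show that $\Pb(\Ac)=o(\varepsilon^c)$ uniformly over all $K$, $w$
and $\Sigma$ with $s\ge s_0$. By \eqref{eq:spread}, the pairs $(j,k)$ with
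$c-\tr T_jT_k\ge s_0/2$ have total weight at least $\beta=s_0/(2c)$. For such a
pair, canonical variates give $S_j=\sum_{i\le c}X_i^2$ and
$S_k=\sum_{i\le c}Y_i^2$. The pairs $(X_i,Y_i)$ are independent and Gaussian with
standard marginals, and their squared correlations sum to $\tr T_jT_k$. We may
therefore assume that the first squared correlation is at most $1-\beta$.

Let $a=c+\frac12$. Then
$S_j^{a/4}\ge|X_1|^{7/8}(\sum_{i\ge2}X_i^2)^{(c-5/4)/4}$, and likewise for $S_k$.
Cauchy--Schwarz gives
\[
\E(S_jS_k)^{-a/4}\le\E|X_1Y_1|^{-7/8}\;\E(\chi^2_{c-1})^{-(c-5/4)/2},
\]
which is bounded in terms of $c$ and $s_0$. For every pair and every $0<a'<c$ we
also have $\E(S_jS_k)^{-a'/4}\le\E(\chi_c^2)^{-a'/2}<\infty$. Choose $a'$ so
close to $c$ that $1/p:=\beta/a+(1-\beta)/a'<1/c$. As
$G^{-1}=\prod_{j,k}(S_jS_k)^{-w_jw_k/4}$, H\"older's inequality bounds $G^{-1}$
in $L^p$. All moments of $Q$ are bounded, so $\sqrt Q/G$ is bounded in $L^{p'}$
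for a fixed $p'\in(c,p)$. Markov's inequality gives
$\Pb(\Ac)=O(\varepsilon^{p'})$.

\paragraph{Step 2: localization.}
Let $r_0\in(0,\frac12]$ be a constant depending only on $c$, to be fixed in
Step 3. We claim that, for small $\varepsilon$,
\begin{equation}\label{eq:cut}
\Pb(\Ac,\ |y|>r_0\varrho)\le Cs\varepsilon^c.
\end{equation}
Put $Y_k=\log(|y|/|T_kg|)$. We have $|y|\le|T_kg|+|T(I-T_k)g|$. So for
$x\ge\log2$, the event $Y_k\ge x$ implies $|T_kg|\le2e^{-x}|T(I-T_k)g|$. The two
sides are independent. By \eqref{eq:quad} and \eqref{eq:means},
$\Pb(Y_k\ge x)\le C\delta_k^ce^{-cx}\le C\delta_k^2e^{-cx}$. On the event in
\eqref{eq:cut} we have $Q\le C|y|^2$ by \eqref{eq:Q}, and so
$\sum_kw_kY_k\ge x_0:=-\log(C\varepsilon)$. By convexity, its probability is at
most $\sum_kw_k\E(Y_k-x_0+1)_+\le Cs\varepsilon^c$.

\paragraph{Step 3: the volume of a slice.}
Fix $g'$ and write $y=\varrho x$ with $x\in\ran T\cong\mathbb R^c$. Let
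$r\le r_0$ be the radius of a ball with the same volume as the compact set
\[
F=\{x:\ |x|\le r_0,\ \varrho x+g'\in\Ac\}.
\]
Let $m_k$ be the least singular value of $T_k:\ran T\to\ran T_k$, so that
$\delta_k^2/c\le1-m_k^2\le\delta_k^2$. Choose a unit vector $e_k\in\ran T_k$ with
$|Te_k|=m_k$, and put $\zeta_k=|e_k\cdot g'|/\varrho$. If $m_k>0$, let
$\eta_k^\circ\in\ran T$ solve $T_k(\varrho\eta_k^\circ+g')=0$, and let $\eta_k$
be its nearest point in the closed unit ball. If $m_k=0$, let $\eta_k$ be a fixed
unit vector. For $|x|\le\frac12$,
\begin{equation}\label{eq:lower}
|T_kg|/\varrho\ge\tilde m_k|x-\eta_k|,\qquad\tilde m_k:=\max(m_k,\zeta_k/3).
\end{equation}
The bound with $m_k$ holds because projection onto the ball is a contraction. If
$\zeta_k\ge m_k$, then also
$|T_kg|/\varrho\ge\zeta_k-m_k/2\ge\zeta_k|x-\eta_k|/3$. Note that $\tilde m_k>0$
almost surely. Define an error term and a variance by
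\[
\Ec=|\ell|^2+\sum_kw_k\Big(|\eta_k|^2+\log^+\frac1{\tilde m_k}\Big),\qquad
V=\frac12\sum_{j,k}w_jw_k|\eta_j-\eta_k|^2\le1.
\]
We claim that
\begin{equation}\label{eq:slice}
r^2\le f\exp\big(C\Ec-\kappa V\log(1/f)\big).
\end{equation}

Assume $r>0$, take $\nu$ from \eqref{eq:cap}, and put
$D_k=\int\log(|x-\eta_k|/r)\,d\nu$. Lemma~\ref{lem:pot} applies after scaling by
$1/r$, so $D_k\ge0$. We first show that, for each $k$,
\begin{equation}\label{eq:second}
\int|x+\ell|^2d\nu\le r^2+D_k+C(|\eta_k|^2+|\ell|^2).
\end{equation}
This is trivial if $|\eta_k|>r_0$. Otherwise $v=(x-\eta_k)/r$ satisfies
$r|v|\le2r_0$ on $F$. By \eqref{eq:h} and \eqref{eq:L1},
\[
r^2\int(|v|^2-1)\,d\nu\le C'r_0^2D_k,
\]
where $C'$ depends only on $c$. Fix $r_0$ so that $C'r_0^2\le\frac12$. Next,
$\nu(|v|>2)\le\min(1,CD_k)$, so \eqref{eq:L2} gives
$r|\int v\,d\nu|\le C\sqrt{D_k}$. In the expansion of
$\int|rv+(\eta_k+\ell)|^2d\nu$, the cross term is therefore at most
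$D_k/2+C|\eta_k+\ell|^2$. This proves \eqref{eq:second}.

By \eqref{eq:Q} and \eqref{eq:lower}, every $x\in F$ satisfies
\[
2\sum_kw_k\log(\tilde m_k|x-\eta_k|)\le\log\varepsilon^2+\log(1+|x+\ell|^2).
\]
Integrate with respect to $\nu$. Apply Jensen's inequality and the weighted
average of \eqref{eq:second} to the last term. The result is
\[
\log\frac{r^2}{1+r^2}-\log\frac f{1+f}\le C\Ec-\sum_kw_kD_k
\le C\Ec-\kappa V\log\frac1{r^2}.
\]
The last step uses \eqref{eq:L3} and
$\log(1+t/r^2)\ge\frac t4\log(1+4/r^2)$ for $0\le t\le4$. Since $r^2,f\le1$, the
left side equals $\vartheta\log(r^2/f)$ for some $\vartheta\in[\frac12,1]$. Thus
$\log(r^2/f)\le C\Ec-\kappa V\log(1/r^2)$. In particular
$\log(1/r^2)\ge\log(1/f)-C\Ec$. Substituting this back and using $V\le1$ proves
\eqref{eq:slice}.

\paragraph{Step 4: averaging.}
A centered ball has the largest Gaussian measure for its volume. Hence
$\Pb(\Ac,|y|\le r_0\varrho\mid g')\le\Psi(\varrho^2r^2)$. By \eqref{eq:quad}, we
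can choose $\Gc=\{C^{-1}\le\varrho\le C\}$ with $\Pb(\Gc)\ge\frac34$. Let
$L\ge1$, and take $\varepsilon$ so small that $\kappa\log(1/f)\ge L$ in
\eqref{eq:slice}. We have $\Psi(tx)\le t^{c/2}\Psi(x)$ for $t\ge1$ and
$\Psi(x)\le Cx^{c/2}$, while $\Psi'(x)\ge\kappa x^{c/2-1}$ for $x\le C$.
Therefore, with a constant $C_1$ depending only on $c$ and $d$,
\begin{equation}\label{eq:three}
\Psi(\varrho^2r^2)\le\Psi(f\varrho^2)+C\varepsilon^c\varrho^c(e^{C_1\Ec}-1)
-\kappa\varepsilon^c\min(1,LV)\mathbf 1_\Gc.
\end{equation}
We estimate the expectations of the three terms.

\emph{First term.} By \eqref{eq:means},
$\varrho^2=t\sum_i\nu_i\gamma_i^2$ with $1\le t\le1+s$, $0\le\nu_i\le1$ and
$\sum_i\nu_i=d$. Thus $\E\Psi(f\varrho^2)\le J+Cs\varepsilon^c$, where
$J=\E\Psi(f\sum_i\nu_i\gamma_i^2)$. The function $\Psi''(x)$ is a positive
multiple of $x^{c/2-2}e^{-x/2}(c-2-x)$. By \eqref{eq:quad}, every nonnegative
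Gaussian quadratic form $X$ with $d\le\E X\le d+4$ satisfies
\[
\E[X^{c/2-2}e^{-fX/2}(c-2-fX)]\ge\kappa-Cf,
\]
which is positive for small $f$. By \eqref{eq:schur}, if two of the $\nu_i$ lie
in $(0,1)$, moving mass from the smaller to the larger strictly increases $J$.
Finitely many such moves lead to $\chi^2_d$. Hence $J\le\alpha(z)$, with equality
only if all $\nu_i\in\{0,1\}$.

\emph{Second term.} Call sensor $k$ near if $\delta_k^2\le\frac12$, and far
otherwise. The far sensors have total weight at most $2s$. For a near sensor,
\begin{equation}\label{eq:near}
\log^+(1/\tilde m_k)\le\delta_k^2,\qquad
\varrho^2|\eta_k|^2\le\varrho^2|\eta_k^\circ|^2\le2|T_kg'|^2.
\end{equation}
Write $\Ec=\Ec_1+\Ec_2$, where
$\Ec_2=\sum_{k\text{ far}}w_k\log^+(1/\tilde m_k)$. Then $\Ec_1\le3$. Also
$\E\varrho^c\Ec_1\le Cs$, by \eqref{eq:quad}, \eqref{eq:means}, \eqref{eq:near}
and Cauchy--Schwarz. If $8C_1s\le1$, convexity of the exponential gives
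\[
e^{C_1\Ec_2}-1\le4C_1\sum_{k\text{ far}}w_k(3/\zeta_k)^{1/4}.
\]
For a far sensor, $e_k\cdot g'$ has variance $1-m_k^2\ge1/(2c)$, so
$\E\varrho^c\zeta_k^{-1/4}\le C$ by Cauchy--Schwarz. Since
$e^{C_1\Ec}-1\le C\Ec_1+C(e^{C_1\Ec_2}-1)$, we obtain
$\E\varrho^c(e^{C_1\Ec}-1)\le Cs$.

\emph{Third term.} Every sensor has $|\eta_k|\ge\min(1,|T_kg'|/\varrho)$. By
\eqref{eq:quad}, $|T_kg'|^2\ge\delta_k^2/(16e)$ with probability at least
$\frac34$. So $\E[|\eta_k|^2;\Gc]\ge\kappa\delta_k^2$. Put
$a_k=-TT_kg'/\varrho$. Since $T$ commutes with $\sum_kw_kT_k$, we have
$\sum_kw_ka_k=0$. For a near sensor $a_k=TT_k\eta_k^\circ$, and hence
$|\eta_k-a_k|\le|\eta_k^\circ|^2+\delta_k^2|\eta_k^\circ|$. By \eqref{eq:near},
both $|\eta_k-a_k|$ and $|\eta_k|^2$ have norm at most $C\delta_k^2$ in
$L^2(\Gc)$. This is also true for far sensors, because their $\delta_k^2$ exceeds
$\frac12$. Now
\[
V=\sum_kw_k|\eta_k|^2-\Big|\sum_kw_k(\eta_k-a_k)\Big|^2.
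\]
Minkowski's inequality gives $\E[V;\Gc]\ge\kappa s-Cs^2$ and
$\E[V^2;\Gc]\le Cs^2$. As $\min(1,x)\ge x-x^2$, we get
$\E[\min(1,LV);\Gc]\ge\kappa Ls-CL^2s^2$.

Combining these estimates with \eqref{eq:cut} and \eqref{eq:three} yields
\[
\Pb(\Ac)\le J+s\varepsilon^c(C-\kappa L+CL^2s),
\]
with constants that do not depend on $L$. Choose $L$ large, then $s_0$ small, and
then $\varepsilon$ small. For $s\le s_0$ we obtain
$\Pb(\Ac)\le J-s\varepsilon^c\le\alpha(z)$. For $s\ge s_0$, Step 1 gives
$\Pb(\Ac)<\alpha(z)$. All choices depend only on $c$ and $d$.

Equality requires $s=0$ and all $\nu_i\in\{0,1\}$. Then all $T_k$ equal $T$, and
$\bar\Pi$ is a projection. Projections are extreme points of
$\{0\preceq M\preceq I\}$, so the $\Pi_k$ coincide, and so do the $Z_k$.\qed

\subsection{Proof of part (b)}

After rotating each $u_k$, we may assume that the $\bP_k$ are equal. Let $x,x'$
be independent standard Gaussian vectors in $\mathbb R^N$. Take $u_1=x$ and
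$u_2=\dots=u_K=(x+\epsilon x')/\sqrt{1+\epsilon^2}$. Let $\delta$ be the angle
between $u_1$ and $u_2$, and put $w=w_1$ and $t=\log z$. Given $\delta$, the two
directions have the law of $\exp_v(-(1-w)\delta e)$ and $\exp_v(w\delta e)$. Here
$v$ is uniform on the sphere and $e$ is a uniform unit tangent vector at $v$.

Near the compact regular hypersurface $\{\phi=t\}$ we have, in the $C^1$ sense,
\[
\log Z_w=\phi(v)+\tfrac12w(1-w)\delta^2\,\nabla^2\phi(e,e)+O(\delta^3).
\]
Away from it, for small $\delta$, both directions lie on the same side as $v$.
Averaging over $v$ and $e$ and using \eqref{eq:lap} gives
\[
\Pb(Z_w>z\mid\delta)=\alpha(z)+\frac{w(1-w)p_\phi(t)}{N-1}\,
[N-2-(c-2)z]\,\delta^2+O(\delta^3).
\]
The bracket is positive. So there are $b,\delta_0>0$, independent of $\epsilon$,
with
\[
\Pb(Z_w>z)-\alpha(z)\ge b\,\E[\delta^2;\delta\le\delta_0]-\Pb(\delta>\delta_0).
\]
For small $\delta_0$, the event $\delta>\delta_0$ forces
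$|x|\sin\delta_0\le\epsilon|x'|$, which has probability $O(\epsilon^N)$. By
Fatou's lemma,
\[
\liminf_{\epsilon\to0}\epsilon^{-2}\E[\delta^2;\delta\le\delta_0]
\ge(N-1)\,\E|x|^{-2}.
\]
This is positive for $N\ge3$ and infinite for $N=2$. In both cases
$\Pb(Z_w>z)>\alpha(z)$ for small $\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

The joint law of the $u_k$ is invariant under a common rotation. It therefore
suffices to fix unit vectors $v_k$, let $O$ be uniform on $SO(N)$, and bound the
tail of
\[
\Phi=\sum_kw_k\phi_k,\qquad\phi_k=\phi(Ov_k).
\]
The function $\Phi$ tends to infinity on a singular set of codimension $c$. Off
this set it is real analytic and nonconstant, so its level sets are null.

\subsection{Proof of part (b)}

Let $X_{ab}$, $a<b$, be the vector fields on $SO(N)$ generated by left
multiplication with rotations of the coordinate planes. On functions of $Ov_k$,
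the operator $\sum X_{ab}^2$ is the spherical Laplacian, and $\sum(X_{ab}\phi_k)^2$
is the squared spherical gradient. Put $M=\sum_kw_k(e^{\phi_k}-1)\ge e^\Phi-1$.
By \eqref{eq:lap} and convexity,
\[
J:=-\sum X_{ab}^2\Phi=2(c-2)M-2d,\qquad\Lambda:=\sum(X_{ab}\Phi)^2\le4M.
\]
Let $t_*=\log\frac{N-2}{c-2}$ and $W(t)=4(e^t-1)p_\phi(t)$. Then
\[
\lambda(t):=-\frac{W'(t)}{W(t)}=\frac{c-2}2-\frac d{2(e^t-1)}.
\]
Consequently $J>0$ and $\lambda(\Phi)\Lambda\le J$ on $\{\Phi>t_*\}$. Also,
$-W'/p_\phi$ is the value of $-\Delta_{\mathbb S}\phi$ on $\{\phi=t\}$, so
convexity gives $\E J_+\le\E(-\Delta_{\mathbb S}\phi)_+=W(t_*)$.

Fix $t=\log z>t_*$. Let $H$ vanish below $t_*$, equal $1/W-1/W(t_*)$ on
$[t_*,t]$, and be constant above $t$. Then $H(\Phi)$ is Lipschitz on the group.
Since $c\ge3$, the function $\Phi$ has integrable weak derivatives up to order
two. Integration by parts gives
\[
\E[H(\Phi)J]=\E[H'(\Phi)\Lambda]\le\E[J/W(\Phi);\ t_*<\Phi\le t].
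\]
Cancelling the common term leaves
\[
\frac{\E[J;\Phi>t]}{W(t)}\le\frac{\E[J;\Phi>t_*]}{W(t_*)}\le1.
\]
On $\{\Phi>t\}$ we have $J\ge2[(c-2)z-(N-2)]$, and \eqref{eq:mills} follows.\qed

\subsection{Proof of part (a)}

For $d=1$ we may write $\phi_k(\theta)=-\log(1-\langle\theta,v_k\rangle^2)$, with
$\theta$ uniform on $\mathbb{RP}^c$. The superlevel sets of $\phi_k$ are balls.
Normalize volume and perimeter by the total volume. Let $I(p)$ be the perimeter
of a ball of volume $p$, and put $p_0=0.01$ and $p_1=e^{-3/2}$.

\begin{lem}\label{lem:iso}
Every smooth region in $\mathbb{RP}^c$ of volume $p<p_1$ has perimeter at least
$I(p)$.
\end{lem}

\begin{proof}
We exclude $j\ge2$ in Viana's theorem. For $j=c$ the set is the complement of a
ball, and its perimeter is $I(1-p)>I(p)$. For $2\le j\le c-1$, put $a=j/2\ge1$
and $b=(c+1-j)/2\ge1$. By \eqref{eq:stable}, the volume is at least
$\Pb(Y>\log\frac{a+b}{b-1/2})$, where $1-e^{-Y}$ has the beta law with parameters
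$a,b$.

The density of $Y$ is proportional to $e^{-by}(1-e^{-y})^{a-1}$ and is
log-concave. Its hazard rate is therefore nondecreasing, with limit $b$. So
$Y=\varphi(U)$, where $U$ is standard exponential and $\varphi$ is concave with
slope at least $1/b$. The digamma function satisfies $\psi'(x)\ge1/x$, so
Jensen's inequality gives
\[
\varphi(\tfrac32)\ge\E Y+\frac1{2b}=\psi(a+b)-\psi(b)+\frac1{2b}
\ge\log\frac{a+b}{b+1}+\frac3{2b}\ge\log\frac{a+b}{b-1/2}.
\]
The last step uses
$\log\frac{b+1}{b-1/2}\le\frac32[(b+1)(b-\frac12)]^{-1/2}\le\frac3{2b}$. The
volume is thus at least $\Pb(U>\frac32)=p_1$, a contradiction.
\end{proof}

Let $q(p)$ and $q^*(p)$ be the upper $p$-quantiles of $\Phi$ and $\phi_k$. Both
are continuous and strictly decreasing. We must show that $q\le q^*$ on
$(0,p_0]$. Put $A_p=\{\Phi>q(p)\}$ and $B_{k,p}=\{\phi_k>q^*(p)\}$. These sets
have equal volume, so
\begin{equation}\label{eq:U}
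U(p):=\int_0^p(q^*-q)=\sum_kw_k\int_{A_p\triangle B_{k,p}}|\phi_k-q^*(p)|\ge0.
\end{equation}
Let $F(p)=\int_{A_p}(-\Delta_{\mathbb S}\Phi)$ and
$F^*(p)=\int_{B_{k,p}}(-\Delta_{\mathbb S}\phi_k)$. By \eqref{eq:lap},
\eqref{eq:U} and $\phi_k\ge0$,
\begin{equation}\label{eq:flux}
F^*-F=2(c-2)\sum_kw_k\int_{A_p\triangle B_{k,p}}|e^{\phi_k}-e^{q^*}|
\ge2(c-2)\frac{e^{q^*}-1}{q^*}\,U.
\end{equation}

Put $V(t)=\Pb(\Phi>t)$. At a regular value $t$, the divergence theorem gives
$F(V(t))=\int_{\Phi=t}|\nabla\Phi|$. The poles contribute nothing because
$c\ge3$. The coarea formula gives $-V'(t)=\int_{\Phi=t}|\nabla\Phi|^{-1}$. By
Cauchy--Schwarz, Lemma~\ref{lem:iso} and Sard's theorem, $I(V)^2\le-V'F(V)$ for
almost every $t$ with $V(t)<p_1$. Integrating in $t$ yields
\[
q(p)-q(p')\le\int_p^{p'}F/I^2,\qquad0<p<p'\le p_1.
\]
For $q^*$ and $F^*$ equality holds. Subtracting and using \eqref{eq:flux}, we
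find, in the sense of measures on $(0,p_1]$,
\begin{equation}\label{eq:ode}
U''\le-\beta U,\qquad\beta(p)=\frac{2(c-2)(e^{q^*}-1)}{q^*I^2}.
\end{equation}

We now bound $\beta$ from below. Let $\rho$ be the radius of $B_{k,p}$, so that
$e^{q^*}-1=\cot^2\rho$. With $M=c^2\cos^2\rho+2c\sin^2\rho$,
\[
\frac{d}{d\rho}\frac{\sin^c\rho}{\sqrt M}
=\sin^{c-1}\rho\;\frac{c^3\cos^3\rho+(3c^2-2c)\cos\rho\sin^2\rho}{M^{3/2}}
\le\sin^{c-1}\rho,
\]
by convexity of $x^{3/2}$. Since $I/p=\sin^{c-1}\rho/\int_0^\rho\sin^{c-1}$, this
gives $I^2\le p^2(c^2\cot^2\rho+2c)$. Also $p\le\sin^c\rho=e^{-cq^*/2}$, because
the beta law with parameters $(\frac c2,\frac12)$ stochastically dominates the
one with parameters $(\frac c2,1)$. Using $q^*\le\cot^2\rho$, we get for
$p_0\le p\le p_1$
\[
p^2\beta(p)\ge\frac{2(c-2)}{c(cq^*+2)}\ge\frac1{3(1+\log100)}>\frac{15}{256}.
\]

The function $y(p)=(p/p_1)^{1/16}-(p/p_1)^{15/16}$ solves
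$y''=-\frac{15}{256}p^{-2}y$. It is positive on $(0,p_1)$, with $y(p_1)=0$ and
$y'(p_1)<0$. Moreover $y'(p_0)>0$, since $(p_1/p_0)^{7/8}=15.13\ldots>15$. By
\eqref{eq:ode}, the function $U'y-Uy'$ is nonincreasing on $[p_0,p_1]$. It is
nonnegative at $p_1$, hence also at $p_0$, and so $U'(p_0)\ge0$. Finally,
\eqref{eq:ode} shows that $U'=q^*-q$ is nonincreasing on $(0,p_1]$. Thus
$q\le q^*$ on $(0,p_0]$. If $\Omega$ has rank one, the $Z_k$ coincide and
equality holds.\qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

Write $S_k=|T_kg|^2$ as in Appendix~\ref{app:size}, where $T_k$ now has rank
$c_k$. Call the configuration nested if $S_k=\sum_{i\le c_k}g_i^2$. For
$t_k\ge0$,
\[
\E e^{-\sum_kt_kS_k}=\det\Big(I+2\sum_kt_kT_k\Big)^{-1/2}.
\]
The $i$ largest eigenvalues of $\sum_kt_kT_k$ sum to at most
$\sum_kt_k\min(i,c_k)$. Equality holds for $i=n$, and for all $i$ in the nested
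case. Since $-\log(1+2x)$ is convex, majorization shows that the Laplace
transform is largest in the nested case. Negative powers are positive mixtures of
exponentials, so the same is true of $\E\prod_kS_k^{-aN_k/2}$ for $a>0$.

Order the sensors so that $c_1\le\dots\le c_K$, and lay intervals of lengths
$\tau N_k$ end to end from $0$. By the definition of $\tau$, the $k$th interval
lies in $[0,c_k]$. Let $\vartheta_{ki}$ be the length of its intersection with
$[i-1,i]$. In the nested case
$S_k^{\tau N_k/2}\ge\prod_i|g_i|^{\vartheta_{ki}}$, and
$\sum_k\vartheta_{ki}\le1$. The moment above is therefore finite for $a<\tau$.
The numerators $|u_k|^2$ have all moments, so H\"older's inequality gives
$\sup_\Sigma\E Z^a<\infty$ for $0<a<\tau$. This proves the upper bound.

For the lower bound, take nested residuals and signal components that are
independent of them and of each other. Let $j$ attain the minimum defining
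$\tau$, and put $M=\sum_{c_k\le c_j}N_k$. If $S_j<z^{-2/M}$ and all $R_k\ge1$,
then $Z>z$. This event has probability at least a constant times
$z^{-c_j/M}=z^{-\tau}$.\qed

\section{Proof of Theorem~\ref{thm:series}}\label{app:series}

The statistic $Z$ is even and scale invariant. The density of $u/\sqrt\lambda$
with respect to the standard Gaussian measure $\gamma$ is
$C_0\exp(\frac12x^TAx+m^Tx)$. We may replace it by its even part
\[
C_0e^{x^TAx/2}\cosh(m^Tx)=\sum_{l\ge0}p_l(x),
\]
where $p_l$ is homogeneous of degree $2l$. Each $p_l$ is nonnegative because
$A\succeq0$. The law of $Z$ is thus $\sum_l\nu_l$, where $\nu_l$ is the image of
$p_l\gamma$ under $Z$.

Under $\gamma$, the norm $|x|$ is independent of the direction of $x$, and $Z$
depends only on the direction. Hence $0\le\nu_l\le\epsilon_l\nu_0$, where
\[
\sum_l\epsilon_lr^l=\E\big[e^{r\|A\|\chi_n^2/2}\cosh(\sqrt r\,|m|\chi_n)\big].
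\]
Put $\delta=(1-r\|A\|)/2$. Then
$\sqrt r\,|m|\chi_n\le\delta\chi_n^2/2+r|m|^2/(2\delta)$, so the sum is at most
$\delta^{-n/2}e^{r|m|^2/(2\delta)}$. Since $\nu_0$ is dominated by the law of
$Z$, this gives \eqref{eq:err}.

To identify $\nu_l$, average $p_l$ over the orthogonal groups of all signal and
residual subspaces. This does not change $\nu_l$. The average is a homogeneous
polynomial in the $S_k$ and $R_k$, which we write, with rising factorials, as
\[
\sum_{|\bi|+|\bj|=l}\pi_{\bi\bj}\prod_k
\frac{(S_k/2)^{i_k}(R_k/2)^{j_k}}{(c_k/2)_{i_k}(d_k/2)_{j_k}}.
\]
For small $s_k,t_k>0$, the displayed product has mean $\prod_ks_k^{i_k}t_k^{j_k}$
under $\mathcal N(0,\mathbf D)$. The mean of $\sum_lp_l$ under this law is a
Gaussian integral equal to the right side of \eqref{eq:gen}. So the coefficients
are those of \eqref{eq:gen}.

Multiplying $\gamma$ by the displayed product makes the $S_k$ and $R_k$
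independent chi-square variables with $2a_k$ and $2b_k$ degrees of freedom. The
$1/Z_k$ are then independent beta variables with parameters $(a_k,b_k)$. By
Gauss's multiplication formula,
\[
\E(Z^{-2})^s=\prod_k\frac{\Gamma(a_k+b_k)\Gamma(a_k+N_ks)}
{\Gamma(a_k)\Gamma(a_k+b_k+N_ks)}
=C_{\bi\bj}\frac{\prod_{f\in\mathbf f_{\bi}}\Gamma(s+f)}
{\prod_{e\in\mathbf e_{\bi\bj}}\Gamma(s+e)}.
\]
The last ratio is the Mellin transform of
$G^{n,0}_{n,n}(y\,|\,\mathbf e_{\bi\bj};\mathbf f_{\bi})$, see~\cite{PBM}. So
$Z^{-2}$ has density $C_{\bi\bj}y^{-1}G^{n,0}_{n,n}$, and the substitution
$y=z^{-2}$ gives \eqref{eq:pdf}. Integrating over $0<y<z^{-2}$ by the standard
formula for the antiderivative of a G-function~\cite{PBM} gives
\eqref{eq:tail}.\qed

\end{document}
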